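# Wages and Promised Utilities: A Short Proof of Equilibrium in the Simple Closed Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Simple Closed Model (SCM) of Deshpande and Sohoni couples a linear production program with a Fisher market. Their main theorem, for data in general position, states that the equilibria of the model are those of an associated Arrow-Debreu market, and that one exists. We give a short direct proof. Each wage vector promises every labor class a utility level. We project these promises, together with the labor supply, onto one fixed convex set, and raise the wages of the labor that is short. At a Brouwer fixed point of this rule, a single inequality shows that all promises can be kept. The existence proof needs no set-valued map and no truncation of the economy. It covers continuous concave utilities that increase strictly in some good, including the linear and piecewise-linear utilities of the original theorem. When zero entries are allowed in the technology and the utilities, we show that existence survives, while the equivalence can fail.

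## 1 Introduction

In a closed economy, wages determine what is bought, and what is bought determines wages. Any analysis of how consumer choice affects the distribution of income must begin by showing that this loop has a consistent solution.

Deshpande and Sohoni [5] model the loop with a technology matrix $T$, a labor supply $Y$ and utilities $U$. A revenue-maximizing linear program turns prices into production and wages, and a Fisher market turns these back into prices and allocations. A common solution is an *SM equilibrium*. Their main theorem [5, Theorem 3.3] identifies the SM equilibria with the equilibria of an Arrow-Debreu (A-D) market [1], and concludes that one exists. Existence is obtained by going through the hypotheses of a general A-D theorem [13, Theorem 24.7].

This paper proves the theorem directly. The obstacle to a direct proof is that demand jumps: with linear utilities, a small change in wages may move all spending from one good to another. However, the *utility level* a class can afford does not jump. Moreover, the pairs (labor, utility levels) that the technology can deliver form a convex set which does not depend on wages. Projection onto this set gives a continuous measure of labor shortage, which takes the place of excess demand.

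The usual treatment of jumping demand is to truncate the economy, check that a correspondence has convex values and a closed graph, apply Kakutani's theorem, and remove the truncation. A compact version is in [9, Chapter 17, Appendix B], where zero incomes are handled through Debreu's quasi-equilibria [4]. Truncated demand and Kakutani's theorem are also used in recent work on a related labor market [2]. Tonin [14] gives a short proof from Brouwer's theorem, but for single-valued demand, which excludes linear utilities. Gourdel et al. [8] treat set-valued demand without Kakutani's theorem, using partitions of unity and a limit.

The closest work is that of Geanakoplos [7], who applies Brouwer's theorem on the price simplex even when demand is set-valued. The idea of asking only for bundles that are good enough, in place of optimal ones, is his. His proof allows quasi-concave utilities. It needs a continuity theorem for price-dependent sets of bundles (the Satisficing Principle) and a quadratically perturbed price-setting problem. Here concavity lets one projection onto a fixed set replace both steps. We also borrow the use of attainable utilities from Negishi [12], the reading of prices from a normal vector from McKenzie [10], and the form of the update rule from Nash [11].

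Section 2 recalls the model. Section 3 proves existence and then the equivalence, which together give the main result, Theorem 3.4. Section 4 goes beyond general position and treats zero entries, which occur in several examples of [5]. Section 5 concludes.

## 2 The SCM model

### 2.1 Notation and assumptions

There are $m$ labor classes, indexed by $i$, and $n$ goods, indexed by $j$. Vector inequalities, including strict ones, hold in every coordinate.

- Class $i$ supplies $Y_i>0$ units of labor.
- One unit of good $j$ needs $T_{ij}\ge 0$ units of labor $i$. No column of $T$ is zero, so bounded labor yields bounded output.
- The utility $u_i:\mathbb R^n_+\to\mathbb R$ of class $i$ is continuous and concave. Class $i$ *wants* good $j$ if $u_i$ is strictly increasing in that good. Every class wants at least one good.

These assumptions hold throughout. They include the linear utilities $U=(u_{ij})$ and the separable piecewise-linear concave (splc) utilities of [5].

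We call the economy **positive** if all entries of $T$ are positive and, whenever a bundle contains none of some good, every class gains by adding a suitable amount of that good. For linear utilities the second condition says that all $u_{ij}>0$. For splc utilities it says that all initial slopes are positive. The standing assumption of [5, Section 2.1] is that the data satisfy no algebraic relation with rational coefficients. A zero entry is such a relation, so *every economy in general position is positive*.

A state of the economy is a non-negative tuple $(q,w,p,X)$. The wages $w$ and prices $p$ are row vectors. The production $q$ and the bundles $X=(x_1,\dots,x_m)$ are column vectors. The budget set of class $i$ is
$$B_i=\{x\ge 0 : px\le w_iY_i\}.$$

### 2.2 Production and consumption

The *production* condition is that $q$ and $w$ solve the dual linear programs
$$\max\{pq: Tq\le Y,\ q\ge0\},\qquad \min\{wY: wT\ge p,\ w\ge 0\}.$$

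The *consumption* conditions are those of a Fisher market with $pq>0$.

- **Market clearing:** $\sum_i x_i=q$, and $px_i=w_iY_i$ for all $i$.
- **Optimal goods:** if $w_i>0$, then $x_i$ maximizes $u_i$ on $B_i$.

In [5] the last condition is written in first-order form, through the *bang per buck* $bb_i$, and is imposed only on classes with money. For linear utilities, $bb_i=\max_{j:u_{ij}>0}u_{ij}/p_j$ must be finite, and money must be spent only on goods that attain it. This is the same condition, since $u_i(x)\le bb_i\cdot px$, with equality exactly for such spending. For splc utilities, $bb_i$ is the Lagrange multiplier of the budget constraint, and goods not bought must offer no more than $bb_i$.

### 2.3 Equilibrium

**Definition 2.1.** A state is an *SM equilibrium* if it satisfies the production and consumption conditions.

Market clearing gives $pq=wY$. By weak duality, the production condition then reduces to the feasibility of $q$ and $w$. Thus a state is an SM equilibrium if and only if:

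- **(E1)** $Tq\le Y$, $\ p\le wT$ and $w\neq0$;
- **(E2)** $\sum_i x_i=q$, and $px_i=w_iY_i$ for all $i$;
- **(E3)** $x_i$ maximizes $u_i$ on $B_i$ whenever $w_i>0$.

## 3 Existence of SM equilibrium and the A-D equivalence

We use two standard facts.

- **Brouwer's theorem.** A continuous map from a non-empty compact convex subset of $\mathbb R^m$ to itself has a fixed point.
- **Nearest points.** Let $C$ be a non-empty closed convex subset of a Euclidean space. Every point $a$ has a unique nearest point $a+r$ in $C$. The vector $r$ depends continuously on $a$, and $\langle r,\,c-(a+r)\rangle\ge0$ for all $c\in C$. Equivalently,
$$\|r\|^2\le\langle r,\,c-a\rangle\qquad\text{for all }c\in C.\tag{1}$$

### 3.1 Promised and attainable utilities

Suppose that all entries of $T$ are positive. Let wages range over the simplex $\Delta=\{w\ge0: wY=1\}$, and price each good at its labor cost, so that $p=wT>0$. The utility *promised* to class $i$ is
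$$V_i(w)=\max\{u_i(x): x\ge0,\ wTx\le w_iY_i\}.$$
The affordable bundles are those whose $j$-th coordinate is $s_jw_iY_i/(wT)_j$, for spending shares $s\ge0$ with $\sum_j s_j\le1$. So $V_i(w)$ is the maximum of a continuous function of $(w,s)$ over a fixed compact set of $s$. Hence $V=(V_1,\dots,V_m)$ is continuous on all of $\Delta$.

Next, let $C$ record which labor vectors can deliver which utility levels:
$$C=\Big\{(\ell,v)\in\mathbb R^m\times\mathbb R^m:\ \text{some }X\ge0\text{ has } T\sum_i x_i\le\ell\text{ and }u_i(x_i)\ge v_i\text{ for all }i\Big\}.$$
This set is non-empty, and it is convex because the $u_i$ are concave. It is also closed: along a convergent sequence in $C$ the witnesses $X$ are bounded, and any limit point of them is a witness for the limit.

### 3.2 Wages whose promises can be kept

**Proposition 3.1.** *If all entries of $T$ are positive, then $(Y,V(w))\in C$ for some $w\in\Delta$.*

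*Proof.* For $w\in\Delta$, let $r=(z,d)$ be the vector from $a=(Y,V(w))$ to its nearest point in $C$. Its labor part $z=z(w)$, which we write as a row, is continuous in $w$. Also $z\ge0$: if $z_i<0$, then raising the $i$-th labor coordinate to $Y_i$ would give a nearer point of $C$. Hence
$$w\ \longmapsto\ \frac{w+z(w)}{1+z(w)Y}$$
maps $\Delta$ continuously to itself. Let $w$ be a fixed point. Then $z=\lambda w$, where $\lambda=zY\ge0$.

For each $i$, choose an affordable bundle $y_i$ with $u_i(y_i)=V_i(w)$. The point $c=(T\sum_i y_i,\,V(w))$ lies in $C$, and differs from $a$ only in its labor part. By (1) and the budget constraints,
$$\|r\|^2\ \le\ z\Big(T\sum_i y_i-Y\Big)\ =\ \lambda\sum_i\big(wTy_i-w_iY_i\big)\ \le\ 0 .$$
So $r=0$, that is, $a\in C$. ∎

**Proposition 3.2.** *If all entries of $T$ are positive, there is an SM equilibrium with $w\in\Delta$ and $p=wT$.*

*Proof.* Take $w$ from Proposition 3.1 and a witness $X$, and put $p=wT$ and $q=\sum_i x_i$. Then (E1) holds, and $u_i(x_i)\ge V_i(w)$ for all $i$.

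We have $px_i\ge w_iY_i$ for all $i$. Otherwise class $i$ could spend its remaining money on a good it wants, and so exceed $V_i(w)$. On the other hand, $\sum_i px_i=wTq\le wY$. Hence $px_i=w_iY_i$ for all $i$, which gives (E2). Each $x_i$ is therefore affordable and attains $V_i(w)$, which gives (E3). ∎

This completes the proof of existence.

### 3.3 The A-D instance and the equivalence of equilibria

In the market $AD(T,Y,U)$ of [5], the commodities are the $n$ goods and the $m$ kinds of labor. Firm $j$ makes an amount $q_j\in[0,L]$ of good $j$, using column $j$ of $T$. Here $L$ exceeds every coordinate of every $q\ge0$ with $Tq\le Y$. Household $i$ owns $Y_i$ units of labor $i$ and arbitrary shares in the firms. A state is an *A-D equilibrium* if:

- **(AD1)** each $q_j$ maximizes the profit $q_j(p_j-(wT)_j)$ over $[0,L]$;
- **(AD2)** each $x_i$ maximizes $u_i$ among bundles that cost at most $w_iY_i$ plus the household's share of the profits;
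- **(AD3)** $(p,w)\ne0$;
- **(AD4)** $\sum_i x_i\le q$ and $Tq\le Y$, and any commodity in excess supply has price zero.

Both notions of equilibrium are invariant under scaling $(p,w)$, so we do not normalize. In [5], bundles are also capped by a bound exceeding all attainable ones. The cap has no effect, since a local maximum of a concave function on a budget set is a global one.

**Proposition 3.3.** *A state with $p>0$ is an SM equilibrium if and only if it is an A-D equilibrium. In a positive economy, every equilibrium of either kind has $p>0$.*

*Proof.* Take any SM equilibrium. Then $pq\le wTq\le wY=pq$, so
$$(wT-p)q=0,\qquad w(Y-Tq)=0.\tag{2}$$
With (E1) and (E2), this gives (AD1) with zero profits, (AD3) and (AD4). For classes with $w_i>0$, (AD2) is (E3). If $p>0$, the remaining classes have $B_i=\{0\}$, so (AD2) holds for them too.

Take any A-D equilibrium. By (AD4), $Tq\le Y$, so all $q_j<L$. Then (AD1) forces $p\le wT$ and zero profits, and (AD3) gives $w\ne0$. This is (E1). Now (AD2) gives (E3). It also gives $px_i=w_iY_i$, since every class wants some good. If $p>0$, then (AD4) gives $\sum_i x_i=q$, which completes (E2).

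Finally, let the economy be positive, and suppose that $p_j=0$ in an equilibrium of either kind. We have just seen that (AD1), (AD4), (E1) and (E3) hold in both cases, whatever $p$ is. Since $w\ne0$, we have $(wT)_j>0=p_j$. So $q_j=0$, and nobody receives good $j$. A class with $w_i>0$ could then gain by adding some of this good at no cost, contradicting (E3). ∎

**Theorem 3.4.** *In every positive economy, and in particular for data in general position, the SM equilibria are exactly the equilibria of $AD(T,Y,U)$, and an SM equilibrium exists.*

*Proof.* Combine Propositions 3.2 and 3.3. ∎

### 3.4 Illustration

Consider the linear economy
$$T=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad Y=\begin{bmatrix}1\\1\end{bmatrix},\qquad U=\begin{bmatrix}1&1\\1&1\end{bmatrix}.$$
At wages $w=(t,1-t)$ the prices are $(1+t,\,2-t)$, and both classes buy the cheaper good. As $t$ crosses $1/2$, the demand for labor jumps from $(4/3,2/3)$ to $(2/3,4/3)$.

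The total promised utility is $1/\min(1+t,2-t)$, which is continuous. The labor supply can deliver a total utility of at most $2/3$. So the promises can be kept only at $t=1/2$, with $q=(1/3,1/3)$. The witness for membership in $C$ settles how the classes divide their spending between the two equally attractive goods.

## 4 Economies with zero entries

We now drop positivity, and keep only the three standing assumptions of Section 2.1.

**Theorem 4.1.** *Under these assumptions:*

1. *An SM equilibrium exists.*
2. *If every good is wanted by some class, the A-D equilibria are exactly the SM equilibria with $p>0$.*
3. *If every good is wanted by every class, the two kinds of equilibria coincide.*

*Proof.* For part 1, add $1/k$ to every entry of $T$, and take the equilibrium $(q^k,w^k,p^k,X^k)$ given by Proposition 3.2. Since $w^k\in\Delta$ and $Tq^k\le Y$, a subsequence converges to a state $(q,w,p,X)$ with $w\in\Delta$ and $p=wT$. Conditions (E1) and (E2) pass to the limit.

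For (E3), let $w_i>0$, $y\in B_i$ and $0<t<1$. Then $p(ty)<w_iY_i$. For large $k$, class $i$ therefore has a positive wage and can afford $ty$, so $u_i(ty)\le u_i(x_i^k)$. Letting $k\to\infty$ and then $t\to1$ gives $u_i(y)\le u_i(x_i)$.

For parts 2 and 3, note that a good wanted by a utility-maximizing class cannot be free. All classes maximize utility in an A-D equilibrium, and at least one does in an SM equilibrium. Now apply the first statement of Proposition 3.3. ∎

The next example is of the kind familiar from Gale's linear exchange model [6]. It shows that the condition $p>0$ in part 2 is needed.

**Example 4.2.** Let $T$ be the $3\times3$ identity matrix, let $Y=(1,1,1)^\top$, and take the linear utilities
$$U=\begin{bmatrix}1&1&0\\0&0&1\\0&0&1\end{bmatrix}.$$
The state with $w=p=(0,0,1)$, $q=x_3=(0,0,1)^\top$ and $x_1=x_2=0$ is an SM equilibrium.

However, there is no A-D equilibrium. By Theorem 4.1, it would be an SM equilibrium with $w\ge p>0$, so Eq. (2) would give $q=Y$ and $p=w$. Class 3 would then buy the whole unit of good 3, and class 2 would buy a further $w_2/p_3>0$ units of it.

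Thus, with zero entries, an SM equilibrium need not come from an equilibrium of $AD(T,Y,U)$. The A-D theorem quoted in [5] does not apply here, because it requires every household to have positive income at all prices [5, Section 3.1, condition 11]. In fact this hypothesis fails in every SCM with $m\ge2$, at $p=0$ and $w=(1,0,\dots,0)$. The proofs above do not need it.

A fixed point argument is natural for this model. The following observation adapts the reduction of Codenotti et al. [3].

**Example 4.3.** Let $T$ be any square matrix with positive entries, $Y$ the all-ones vector, and $U$ the identity. In an SM equilibrium, produced goods have positive prices by Eq. (2), so only class $i$ buys good $i$. Hence $q_i>0$ implies $w_i>0$, and then $(Tq)_i=1=\max_k(Tq)_k$. So $q/\sum_i q_i$ is a symmetric Nash equilibrium of the game $(T,T^\top)$. Proposition 3.2 therefore implies Nash's theorem for symmetric two-player games.

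## 5 Conclusion

The main theorem on the Simple Closed Model follows from one projection, one application of Brouwer's theorem on the wage simplex, and the conservation of money. The simplification comes from working with the utility levels that wages promise, which vary continuously even where demand does not. A short limit extends existence to economies with zero entries. There, provided every good is wanted by some class, free goods are the only obstruction to the A-D equivalence.

For linear utilities $C$ is a polyhedral cone, so each step of the wage update is a convex quadratic program. We make no claim that iterating the update converges. It would be interesting to find the economies for which it does, and to compare it with the tatonnement of [5].

**Keywords:** closed economy, wages, Fisher market, Arrow-Debreu market, indirect utility, Brouwer's theorem
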